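# Optimum Tracking of a Drifting Subspace in High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how a subspace tracker should forget old data. The observations are Gaussian vectors of length $N$ with covariance $I+\theta UU^\top$, where the orthonormal basis $U$ has fixed rank and follows a Gauss–Markov drift of rate $\gamma$ per $N$ samples. Both parameters are known. Positive $\theta$ gives a signal subspace and negative $\theta$ a noise subspace. We prove that, as $N\to\infty$ over horizons proportional to $N$, this nonlinear filtering problem is solved by one matrix Riccati recursion. Given a Gaussian initial estimate of known quality, the Data Projection Method with this matrix as its step size reproduces the conditional mean. With no initial estimate, the dominant eigenvectors of the matrix come arbitrarily close to the minimum projection error. The optimum steady-state error is given by a scalar formula, is nontrivial exactly when $\gamma<\theta^2$, and can be approached with $O(N^2)$ operations per sample. We also find the limiting error of the direct SVD for nonnegative, piecewise Lipschitz windows with exponential decay. No such window tracks when $\gamma\ge3\theta^2/4$, and this constant is sharp.**

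***Index Terms*—Data projection method, optimum filtering, Riccati recursion, subspace tracking, windowed covariance.**

## I. Introduction

Subspace trackers usually discard old data through a scalar step size or a window. Doukopoulos and Moustakides [1] examined both devices in the adaptation

$$W_n=\operatorname{orthnorm}\{(I\pm\mu\hat R_n)W_{n-1}\},\qquad \hat R_n=\sum_i\alpha_i\,y_{n-i}y_{n-i}^\top. \tag{1}$$

The choice $\hat R_n=y_ny_n^\top$ is the Data Projection Method (DPM) [2], and the sign selects the signal or the noise subspace. Their Lemma 2 shows that the weights of a fixed window have no effect to first order in $\mu$. This leaves open whether some other use of the past is better, and what the best one is.

We answer both questions for a Gaussian model in which the subspace moves appreciably during $N$ samples. The optimum tracker keeps the form of DPM, including its change of sign, but its step size is a matrix.

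### A. Problem Definition

Fix a rank $L$, a drift rate $\gamma>0$ and a nonzero $\theta>-1$. Put $\rho=e^{-\gamma/N}$ and $\beta=\theta/(1+\theta)$. The model is

$$X_n=\rho X_{n-1}+\sqrt{1-\rho^2}\,E_n,\qquad U_n=X_n(X_n^\top X_n)^{-1/2}, \tag{2}$$

$$y_n=(I+\theta\Pi_n)^{1/2}w_n,\qquad \Pi_n=U_nU_n^\top . \tag{3}$$

The $N\times L$ matrices $E_n$ and the vectors $w_n$ are independent and standard Gaussian. For $\theta>0$, $U_n$ spans the signal subspace of $L$ sources of equal power. For $\theta<0$, it spans the noise subspace left by $N-L$ such sources.

Initial knowledge is described by $q_0\in[0,1]$. We set $X_0=M_0+\sqrt{1-q_0}\,E_0$, where $M_0$ is independent of the $E_n,w_n$ and has independent $\mathcal N(0,q_0)$ entries. Thus $\{X_n\}$ is stationary, and $q_0=0$ means that nothing is known in advance.

A *tracker* is any function $W_n$ of $M_0,y_1,\dots,y_n$, possibly randomized, whose value is an orthonormal $N\times L$ matrix. Its cost is unrestricted. As in [1], the criterion is the projection error power

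$$e_p(n)=\mathbb E\|W_nW_n^\top-\Pi_n\|_F^2 .$$

A random guess gives $2L-o(1)$.

> Find the smallest possible limit of $e_p(n)$ as $N\to\infty$, and a recursion that attains it.

### B. Literature Review

Classical schemes are surveyed in [1], [3]. Wang, Eldar and Lu [4] found the high-dimensional learning curves of Oja's method, GROUSE and PETRELS for a fixed subspace. Bienstock *et al.* [5] treated adversarial drift and obtained minimax rates up to logarithmic factors. Bayesian subspace tracking was formulated by Srivastava and Klassen [6], who compute the estimate by Monte Carlo methods. Bingham filters [7] approximate the posterior law of an axis by the exponential of a quadratic form.

For a fixed signal subspace, the high-dimensional behavior of the SVD is known [8], [9], and so is the Bayes error [10]. Variational formulas for models with finitely many correlated factors appear in [11]. Optimum weights for a fixed subspace in unequal noise are given in [12]. To our knowledge, no earlier work gives a recursive tracker that is provably optimum for a drifting subspace.

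The closest relative of our method comes from community detection in evolving graphs. There, [13] derives a detectability threshold and [14] builds a spectral method from a space-time "Bethe–Hessian." The matrix $H$ of Appendix III plays a similar role. The minimization of indefinite quadratic forms by Kalman recursions is developed in [15]. Our main probabilistic tool is Gordon's inequality [16], used in the manner of [17].

## II. A Matrix Step Size for DPM

### A. The Riccati Recursion

Start from $P_0=(1-q_0)I$ and $M_0$, and apply

$$D_n=\frac1N(\theta I-\beta y_ny_n^\top),\qquad P_n=\Big([\rho^2P_{n-1}+(1-\rho^2)I]^{-1}+D_n\Big)^{-1}, \tag{4}$$

$$M_n=\rho\,(I-P_nD_n)M_{n-1}. \tag{5}$$

The matrices $D_n$ are typically indefinite, so the positivity of $P_n$ is part of what must be proved. If an inverse fails to exist, the output may be chosen arbitrarily.

*Remark 1:* If $P_n$ were a positive multiple of $I$, (5) would update the span of $M_n$ as DPM does, with the sign of $\theta$ as the sign in (1).

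*Remark 2:* To first order in $1/N$, the matrix $Q_n=I-P_n^{-1}$ obeys

$$Q_n\approx Q_{n-1}-\frac{2\gamma}N\,Q_{n-1}(I-Q_{n-1})+\frac1N(\beta y_ny_n^\top-\theta I).$$

Without the factor $I-Q_{n-1}$, this would be an exponential window. With it, directions that the data support strongly are forgotten more slowly.

*Remark 3:* The state can be propagated exactly in $O(N^2)$ operations per sample. Set $A_0=P_0$, $B_0=I$ and

$$A_n=\rho A_{n-1}+\frac{1-\rho^2}{\rho}B_{n-1},\qquad B_n=\frac1\rho B_{n-1}+D_nA_n.$$

Induction gives $P_n=A_nB_n^{-1}$ and $B_n^\top M_n=M_0$. An $O(N^3)$ computation is needed only when an estimate is read out.

### B. A Scalar Companion Problem

Time is now measured in units of $N$ samples. Define

$$K(s,u)=e^{-\gamma|s-u|},\qquad \kappa(s)=\sqrt{q_0}\,e^{-\gamma s},\qquad \Gamma(s,u)=K(s,u)-\kappa(s)\kappa(u).$$

The kernel $\Gamma$ is the covariance of one entry of $X$ given $M_0$. Choose Hilbert space vectors $k(s)$ with $\langle k(s),k(u)\rangle=\Gamma(s,u)$. They satisfy $\|k(s)\|\le1$ and $\|k(s)-k(u)\|^2\le2\gamma|s-u|$. For a bounded function $\chi\ge0$ on $[0,t]$, let

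$$G_\chi(s,u)=\Big\langle k(s),\Big(I+\int_0^t\chi\,kk^\top\Big)^{-1}k(u)\Big\rangle .$$

This is the error covariance when that entry is observed in white noise with intensity $\chi$. Finally, put

$$\varphi(q)=\frac{\theta^2q}{1+\theta q},\qquad \Psi(q)=\int_0^q\varphi=\theta q-\log(1+\theta q).$$

*Lemma 1:* For $q_0\in(0,1]$ and $t>0$, exactly one function $p:[0,t]\to[0,1]$ satisfies

$$p(s)=1-G_{\varphi\circ p}(s,s). \tag{6}$$

Its final value $q(t,q_0)=p(t)$ is nondecreasing in $q_0$. Define $q(t,0)$ as its limit when $q_0\downarrow0$. As $t\to\infty$, $q(t,q_0)$ converges, uniformly in $q_0\in[0,1]$, to the number $q_\star\in[0,1)$ given by

$$\Psi(q_\star)=\max_{0\le q<1}\Big\{\Psi(q)-\frac{\gamma q^2}{2(1-q)}\Big\}. \tag{7}$$

Moreover, $q_\star>0$ if and only if $\gamma<\theta^2$.

*Proof:* See Appendix I. ∎

## III. Optimality Analysis

Throughout this section the data follow (2)–(3), and $N\to\infty$ with $L,\theta,\gamma$ fixed and known.

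### A. Transient Behavior

*Theorem 1:* Fix $q_0\in(0,1]$ and $t>0$, and let $n=\lfloor tN\rfloor$.

(a) There are a constant $C$ and events $\Omega$, determined by the data and of probability tending to one, on which $0\prec P_i\preceq CI$ for $1\le i\le n$. Furthermore,

$$\mathbb E\Big[1_\Omega\,\big\|M_n-\mathbb E[X_n\mid M_0,y_1,\dots,y_n]\big\|_F^2\Big]\le C. \tag{8}$$

(b) Every tracker has $e_p(n)\ge2L(1-q(t,q_0))-o(1)$, with the $o(1)$ uniform over trackers. The tracker $W_n=\operatorname{orthnorm}\{M_n\}$ has $e_p(n)\to2L(1-q(t,q_0))$.

*Proof:* See Appendices II and III. ∎

The conditional mean in (8) has squared norm of order $N$. The recursion therefore reproduces it with relative squared error $O(1/N)$.

The matrix $P_n$ does not involve $M_0$, and it already contains the subspace.

*Theorem 2:* Let $q_0=0$ and $n=\lfloor tN\rfloor$ with $t>0$ fixed. Every tracker has $\liminf e_p(n)\ge2L(1-q(t,0))$. Run (4) from $P_0=(1-\epsilon)I$, and let $W_n$ consist of the $L$ dominant eigenvectors of $P_n$. Then

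$$\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ e_p(n)=2L(1-q(t,0)).$$

*Proof:* See Appendix III. ∎

The dominant eigenvectors are the correct ones for both signs of $\theta$.

### B. Steady State

*Theorem 3:* For every $\Delta>0$ there is a $t$ such that the following hold for all large $N$ and all $n\ge tN$.

(a) Every tracker, for every $q_0$, has $e_p(n)\ge2L(1-q_\star)-\Delta$.

(b) A tracker made of periodically restarted copies of (4) has $e_p(n)\le2L(1-q_\star)+\Delta$. It uses no initial estimate, and it needs $O(N^2)$ storage and $O(N^2)$ amortized operations per sample. The implied constants depend on $\Delta,L,\theta,\gamma$.

*Proof:* See Appendix III. ∎

For example, when $\theta=1$, formula (7) gives $q_\star\approx0.484$ at $\gamma=0.1$ and $q_\star\approx0.114$ at $\gamma=0.5$.

## IV. Comparison with the Direct SVD

Let the stationary data extend into the infinite past, and form

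$$\hat R_n=\frac1N\sum_{i\ge0}\alpha(i/N)\,y_{n-i}y_{n-i}^\top .$$

The direct SVD outputs the eigenvectors of the $L$ largest eigenvalues if $\theta>0$, and of the $L$ smallest if $\theta<0$.

Call $\alpha\ge0$ *admissible* if it is Lipschitz on each of finitely many intervals partitioning $[0,\infty)$, decays at least exponentially, and is positive on a set of positive measure. For $\theta<0$ this measure must exceed one, so that $\hat R_n$ is nonsingular. Exponential windows and sufficiently long sliding windows are admissible.

Below, upper signs refer to $\theta>0$. For $g>0$ with $\sup(\pm g\alpha)<1$, put

$$h_g=\frac{\pm g\alpha}{1\mp g\alpha},$$

and let $\Lambda(g)$ be the largest eigenvalue of $a\mapsto\theta\int_0^\infty K(\cdot,u)h_g(u)a(u)\,du$. Both $\Lambda(g)$ and $\int h_g^2$ increase strictly and continuously from zero, and by admissibility the second eventually exceeds one. Let $g_0$ be the first value at which either equals one, and write $h=h_{g_0}$.

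*Theorem 4:* For an admissible window, the direct SVD has $e_p(n)\to2L(1-q_\alpha)$. If $\int h^2=1$, then $q_\alpha=0$. Otherwise

$$q_\alpha=a(0)^2\,\frac{1-\int h^2}{1+\theta\int h^2a^2}>0, \tag{9}$$

where $a>0$ is the principal eigenfunction, normalized by $\theta\int ha^2=1$. An admissible window with $q_\alpha>0$ exists if and only if $\gamma<3\theta^2/4$.

*Proof:* See Appendix IV. ∎

For $3\theta^2/4\le\gamma<\theta^2$, the direct SVD is thus asymptotically no better than a random guess with any admissible window, while (4) still tracks. The windows that approach the constant $3/4$ in the proof are built from a delayed $\operatorname{sech}^2$ pulse. The dependence on window shape does not conflict with Lemma 2 of [1], which concerns (1) with a fixed window and a vanishing step.

## V. Conclusion

For the model (2)–(3) in high dimension, optimum tracking of either subspace reduces to the recursion (4), and the optimum steady-state error is given by (7). Windowing the sample covariance loses at least a quarter of the range of drift rates that can be followed.

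The analysis assumes exact arithmetic, known parameters, fixed rank and a covariance with two distinct eigenvalues. We do not claim that a single copy of (4) stays bounded forever at fixed $N$, which is why Theorem 3 uses restarts.

## Appendix I: Proof of Lemma 1

*Existence and stability.* Put $\mathcal T\chi(s)=\varphi(1-G_\chi(s,s))$. We have

$$\frac1{G_\chi(s,s)}=\inf\Big\{\|v\|^2+\int_0^t\chi\,\langle v,k\rangle^2:\ \langle v,k(s)\rangle=1\Big\}. \tag{10}$$

Hence $j=1/G_\chi(s,s)-1$ is nonnegative, nondecreasing and concave in $\chi$. So is $\mathcal T\chi=\theta^2j/(1+(1+\theta)j)$, whose values lie in $[c_0,\theta\beta]$ with $c_0=\varphi(q_0e^{-2\gamma t})>0$. The resolvent identity gives $|G_\chi-G_{\chi'}|\le\|\chi-\chi'\|_1$.

The iterates of $\mathcal T$ from zero therefore increase to a continuous fixed point $\chi_\star=\varphi\circ p$. It is nondecreasing in $q_0$, because the covariance $\Gamma$ decreases with $q_0$.

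Suppose $c_0\le\chi\le\theta\beta$ and $|\chi-\mathcal T\chi|\le\iota$. If $\lambda=\inf\chi/\chi_\star<1$, concavity gives

$$\chi\ge\mathcal T(\lambda\chi_\star)-\iota\ge\lambda\chi_\star+(1-\lambda)c_0-\iota,$$

so $(1-\lambda)c_0\le\iota$. Exchanging the two functions yields $\|\chi-\chi_\star\|_\infty\le C\iota$, which proves uniqueness. Applying this bound to $\mathcal T\chi$ gives, for every bounded $\chi\ge0$,

$$\sup_s|1-G_\chi(s,s)-p(s)|\le C\|\chi-\mathcal T\chi\|_1. \tag{11}$$

*The limit $q_0\downarrow0$.* Let $\lambda_t$ be the principal eigenvalue of the kernel $\theta^2K(s,u)^2$ on $[0,t]$. We will need the implication

$$q(t,0)>0\ \Longrightarrow\ \lambda_t>1. \tag{12}$$

The fixed points decrease to a fixed point $\chi_0$ of the map with $\Gamma=K$, and $\chi_0$ is nonzero if $q(t,0)>0$. Taking $v=k(s)$ in (10) gives $j(s)\le\int K(s,u)^2\chi_0(u)\,du$. Also $\chi_0<\theta^2j$ wherever $\chi_0>0$. Integration against the positive principal eigenfunction proves (12).

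*Long horizons.* Let $q_0>0$. The two-filter smoothing formula [18] states that $1/G_{\chi_\star}(s,s)=1+j_++j_-$ on $(0,t]$, where

$$j_+'=\chi_\star-2\gamma j_+(1+j_+),\qquad -j_-'=\chi_\star-2\gamma j_-(1+j_-),\qquad j_-(t)=0.$$

Let $\omega=\sqrt{1-p}$, and let $\Upsilon(q)$ be the expression in braces in (7). Differentiation gives

$$\omega'=\gamma(j_+-j_-)\omega,\qquad \omega''=2\gamma\omega\,\Upsilon'(p).$$

Thus $\omega'^2/(2\gamma)+\Upsilon(p)$ is constant. Evaluating it at $s=t$ shows that

$$\frac{\omega'(s)^2}{2\gamma}+\Upsilon(p(s))=\Psi(q(t,q_0)). \tag{13}$$

Now

$$\Upsilon'(q)=\frac{q}{1+\theta q}\Big[\theta^2-\gamma\,\frac{(1+\theta q)(2-q)}{2(1-q)^2}\Big],$$

and the last fraction increases strictly from one to infinity. Therefore $\Upsilon$ is unimodal, and its maximizer $\bar q$ is positive exactly when $\gamma<\theta^2$.

It follows that $|\omega-\sqrt{1-\bar q}|$ is convex with values in $[0,1]$. Hence $|\omega'|\le4/t$ on $[t/4,3t/4]$, and $|\omega''(s_0)|\le24/t^2$ at some $s_0\in[t/3,2t/3]$.

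Suppose $\bar q>0$ and $p(s_0)\le\bar q/4$. Then $p\le\bar q/2$ on an interval of length proportional to $t$. There the positive function $1-\omega$ satisfies $(1-\omega)''\le-c(1-\omega)$, which Sturm comparison excludes for large $t$.

In all cases, therefore, $\omega''(s_0)\to0$ forces $p(s_0)\to\bar q$. Now (13) gives (7). None of these estimates involves $q_0$. ∎

## Appendix II: The Quadratic Form Behind the Recursion

We write "w.h.p." for probability tending to one. Constants $c,C$ never depend on $N$ or on the block length $\delta$ introduced below.

Let $n=\lfloor tN\rfloor$ and $k_i=k(i/N)$, and identify the span of $k_1,\dots,k_n$ with $\mathbb R^n$. For $V\in\mathbb R^{N\times n}$, and for $e\in\mathbb R^L$ equal to zero or a coordinate vector, define

$$\bar\psi_i=\rho^iM_0e/\sqrt N,\qquad \psi_i=\bar\psi_i+Vk_i,\qquad F_j(V,e)=\|V\|_F^2+\sum_{i\le j}\psi_i^\top D_i\psi_i .$$

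*Lemma 2:*

(i) If $q_0>0$, then w.h.p. $F_j(V,0)\ge c\|V\|_F^2$ for all $V$ and all $j\le n$.

(ii) Let $q_0>0$, $\|e\|=1$ and $R,\epsilon>0$. There is an $\iota>0$ such that w.h.p. $F_n(V,e)\ge\iota$ whenever $\|V\|_F\le R$ and $\|U_n^\top\psi_n-q(t,q_0)e\|\ge\epsilon$.

(iii) If $q_0=0$ and $q(t,0)>0$, then w.h.p. $F_n(V,0)\ge c\|V\|_F^2$ whenever $U_n^\top\psi_n=0$.

The proof uses the following comparison.

*Lemma 3:* For $b$ in a fixed finite set, let $Z_b\in\mathbb R^{N\times m_b}$ and $g_b\in\mathbb R^N$ be independent and standard Gaussian, with $m_b/N\to\delta_b>0$. Let the constants $\lambda_b$ have a common sign. On a compact set, let $f$ be a continuous real function and let $p_b$ be continuous $\mathbb R^N$-valued functions bounded by a constant. The set and the functions may depend on $N$ and on randomness independent of $Z_b,g_b$. If w.h.p.

$$\min\Big\{f+\sum_b\lambda_b\delta_b\Big(\|p_b\|+\frac{g_b^\top p_b}{\sqrt{\delta_bN}}\Big)_+^2\Big\}\ge x,$$

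then, for every $\epsilon>0$, w.h.p. $\min\{f+\sum_b\lambda_b\|Z_b^\top p_b\|^2/N\}\ge x-\epsilon$.

*Proof:* Gordon's inequality [16], [17] concerns two continuous centered Gaussian processes on a product of compact sets. Suppose the covariance of the first is at least that of the second, with equality whenever the first arguments agree. Then, after the same continuous function is added to both, the min–max of the first is stochastically at least that of the second.

Write $\|v\|^2=\max_u(2u^\top v-\|u\|^2)$ for each $v=Z_b^\top p_b/\sqrt N$. W.h.p., $u$ may be confined to a ball of fixed radius. With independent standard Gaussian scalars $z_b$ and vectors $g_b'$, compare

$$u^\top Z_b^\top p+z_b\|u\|\|p\|\qquad\text{with}\qquad \|p\|\,u^\top g_b'+\|u\|\,g_b^\top p .$$

Their covariances differ by $(\|p\|\|p'\|-p^\top p')(\|u\|\|u'\|-u^\top u')$, which is nonnegative and vanishes for $p=p'$.

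Multiply by $2\lambda_b/\sqrt N$ and sum over $b$. The $u_b$ are maximized if $\lambda_b\ge0$, and they join the minimized variables otherwise. The $z_b$ terms are uniformly $o(1)$. Optimizing the second process over $u_b$, with $\|g_b'\|^2/N\to\delta_b$, gives the claim. ∎

### A. Reduction to Blocks

We begin the proof of Lemma 2. Restrict to $\|V\|_F\le R$. Divide $\{1,\dots,n\}$ into $J$ consecutive blocks of length $\delta N+O(1)$, where $\delta=t/J$. A subscript $b$ denotes the value at the end of block $b$.

For $Y=[y_1\cdots y_n]$ we have $\|Y\|^2\le CN$ w.h.p. For any matrix $\tilde V$ and vectors $d_i$,

$$\sum_i(y_i^\top\tilde Vd_i)^2\le\|Y\|^2\,\|\tilde V\|_F^2\,\max_i\|d_i\|^2. \tag{14}$$

Apply this with $\tilde V=[V,\ M_0e/\sqrt N]$ to the vectors $(k_i,\rho^i)$ and to their differences within a block. It shows that replacing $\psi_i$ by $\psi_b$ changes $F_n$ by $O(\sqrt\delta)$.

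W.h.p., $\|\Pi_i-\Pi_b\|_F^2\le C\delta$ throughout each block. Replacing $\Pi_i$ by $\Pi_b$ in (3) therefore changes $Y$ by $O(\sqrt{\delta N})$ in Frobenius norm, and $F_n$ by another $O(\sqrt\delta)$.

Now apply Lemma 3 with $p_b=(I+\theta\Pi_b)^{1/2}\psi_b$. Put

$$r_b=\|\psi_b\|,\qquad a_b=U_b^\top\psi_b,\qquad \nu_b=\sqrt{r_b^2+\theta\|a_b\|^2},\qquad \xi_b=\frac{g_b^\top\psi_b}{\sqrt{\delta N}} .$$

Since $\|\Pi_bg_b\|=o(\sqrt N)$, it suffices, up to an error $O(\sqrt\delta)$, to bound from below

$$F^\natural=\|V\|_F^2+\delta\sum_b\big[\theta r_b^2-\beta(\nu_b+\xi_b)_+^2\big]$$

on the sets in Lemma 2. These sets depend only on $M_0$ and $\{X_i\}$, as Lemma 3 requires.

### B. A Sum of Squares

Define

$$\sigma_b=\frac{\theta a_b}{\nu_b},\qquad \chi_b=\|\sigma_b\|^2\le\theta\beta,\qquad \zeta_b=U_b\sigma_b+\frac{g_b}{\sqrt{\delta N}},\qquad \eta_b=\zeta_b^\top\psi_b,\qquad \eta_b^\circ=\frac{\theta r_b^2}{\nu_b},$$

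with $\sigma_b=0$ and $\eta_b^\circ=0$ if $\psi_b=0$. Dropping the subscript, we have $\nu+\xi=\eta+\eta^\circ/\theta$, and expansion gives

$$\theta r^2-\beta(\nu+\xi)^2=\chi r^2-\eta^2+\frac{(\eta-\eta^\circ)^2}{1+\theta}.$$

Taking the positive part of $\nu+\xi$ can only increase the left side if $\theta>0$. If $\theta<0$, it lowers that side by at most $|\beta|(\eta-\eta^\circ)^2$, because $\eta-\eta^\circ\le\nu+\xi$. Since $(1+\theta)^{-1}+\beta=1$, in both cases

$$F^\natural\ge\|V\|_F^2+\delta\sum_b\big(\chi_b\|\psi_b\|^2-2\eta_b\zeta_b^\top\psi_b+\eta_b^2\big)+c\|\eta-\eta^\circ\|_\delta^2, \tag{15}$$

where $\|x\|_\delta^2=\delta\sum_b\|x_b\|^2$.

Restrict $\Gamma,K,\kappa$ to the block ends, and set

$$G=(\Gamma^{-1}+\delta\operatorname{diag}\chi)^{-1},\qquad \kappa^\sharp=G\Gamma^{-1}\kappa=\kappa-\delta G\operatorname{diag}(\chi)\kappa .$$

From $G+\delta G\operatorname{diag}(\chi)\Gamma=\Gamma$ and $K=\Gamma+\kappa\kappa^\top$ we obtain

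$$G_{bb}+\delta\sum_dG_{bd}K_{bd}\chi_d+\kappa_b\kappa_b^\sharp=1. \tag{16}$$

We also have, entrywise,

$$e^{-\theta\beta t}\,\Gamma\le G\le\Gamma,\qquad \kappa^\sharp\ge e^{-\theta\beta t}\kappa. \tag{17}$$

Indeed, by the Markov property $\Gamma^{-1}$ is positive definite with nonpositive off-diagonal entries. After any nonnegative diagonal is added, its inverse is entrywise nonnegative. Adding $x$ at position $j$ changes $G_{bd}$ to

$$G_{bd}-\frac{xG_{bj}G_{jd}}{1+xG_{jj}} .$$

Letting $x\to\infty$ shows that $G_{bj}G_{jd}\le G_{bd}G_{jj}$. The new entry is therefore at least $G_{bd}/(1+x)\ge e^{-x}G_{bd}$. Adding the terms $\delta\chi_j$ one at a time proves the first part of (17). The second follows because $\kappa$ is a nonnegative multiple of the first column of $\Gamma$.

Complete the square in $V$ in (15), holding $\chi,\eta,\zeta$ at their current values. The Hessian is at least that of $\|V\|_F^2$. With $v_b=\eta_b\zeta_b-\chi_b\bar\psi_b$, the center $V^\sharp$ corresponds to

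$$\psi_b^\sharp=\bar\psi_b+\delta\sum_dG_{bd}v_d, \tag{18}$$

and the first two terms on the right of (15) take there the value

$$\delta\sum_b\big(\chi_b\|\bar\psi_b\|^2-2\eta_b\zeta_b^\top\bar\psi_b+\eta_b^2\big)-\delta^2\sum_{b,d}G_{bd}\,v_b^\top v_d .$$

For fixed $\delta$, the law of large numbers gives, up to $o(1)$ uniformly in $V$,

$$\zeta_b^\top\zeta_d=K_{bd}\,\sigma_b^\top\sigma_d+\delta^{-1}1_{b=d},\qquad \zeta_b^\top\bar\psi_d=\kappa_b\kappa_d\,\sigma_b^\top e,\qquad \bar\psi_b^\top\bar\psi_d=\kappa_b\kappa_d\|e\|^2 .$$

Substitute these, and use (16) together with

$$2\eta_b\eta_d\,\sigma_b^\top\sigma_d=\eta_b^2\chi_d+\eta_d^2\chi_b-\|\eta_b\sigma_d-\eta_d\sigma_b\|^2.$$

The result is

$$\begin{aligned}F^\natural\ge{}&\|V-V^\sharp\|_F^2+c\|\eta-\eta^\circ\|_\delta^2+\delta\sum_b\kappa_b\kappa_b^\sharp\big(\eta_b^2-2\eta_b\sigma_b^\top e+\chi_b\|e\|^2\big)\\&+\frac{\delta^2}2\sum_{b,d}G_{bd}K_{bd}\|\eta_b\sigma_d-\eta_d\sigma_b\|^2-o(1).\end{aligned} \tag{19}$$

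All four main terms are nonnegative. Multiplying (18) by $U_b^\top$ also gives

$$a_b=\kappa_b\kappa_b^\sharp e+\delta\sum_dG_{bd}K_{bd}\,\eta_d\sigma_d+O(\|V-V^\sharp\|_F)+o(1). \tag{20}$$

When $e=0$, the same computation shows that

$$\|V^\sharp\|_F^2\le\delta^2\sum_{b,d}G_{bd}\,v_b^\top v_d\le\|\eta\|_\delta^2+o(1). \tag{21}$$

### C. Completion of the Proof of Lemma 2

*Part (i).* Take $e=0$ and $\|V\|_F=1$. By (17), $\kappa_b\kappa_b^\sharp\ge c$. Hence (19) and (21) give $1\le CF^\natural+o(1)$. For small $\delta$ this proves the claim for $j=n$ and, with the same constant, for every block end $j$.

Inside a block, $F_j$ is at least its value at the next block end minus $C\delta$ if $\theta>0$. If $\theta<0$, the same holds with the previous block end. This covers all $j$.

*Part (ii).* Suppose $F^\natural\le\iota$ with $\iota$ small. By (19), each of

$$\|V-V^\sharp\|_F,\qquad \|\eta-\eta^\circ\|_\delta,\qquad \|\sigma-\eta e\|_\delta$$

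is $O(\sqrt\iota)$. Since $\sigma$ is bounded, $\delta\sum_d\|\eta_d\sigma_d-\chi_de\|=O(\sqrt\iota)$. Then (20) and (16) give, for every $b$,

$$a_b=\tilde p_b\,e+O(\sqrt\iota),\qquad \tilde p_b=1-G_{bb}\ge q_0e^{-2\gamma t}.$$

Since $\theta(a_b-r_b^2e)/\nu_b=\sigma_b-\eta_b^\circ e$, we also have $\|r^2-\tilde p\|_\delta=O(\sqrt\iota)$. Substitution in $\chi_b=\theta^2\|a_b\|^2/\nu_b^2$, whose denominator is bounded below, yields

$$\|\chi-\varphi(\tilde p)\|_\delta=O(\sqrt\iota).$$

Regard $\chi$ as a step function. On block $b$, $G_\chi(s,s)=G_{bb}+O(\sqrt\delta)$, so (11) gives

$$a_J=q(t,q_0)\,e+O(\sqrt\iota+\sqrt\delta).$$

Choose $\iota$ small, and then $\delta$ with $\sqrt\delta$ much smaller than $\iota$. W.h.p., $F^\natural>\iota$ on the set in (ii), and hence $F_n\ge\iota/2$ there.

*Part (iii).* Now $\kappa=0$, $\Gamma=K$ and $G_{bd}K_{bd}\ge c$. Suppose $\|V\|_F=1$, $a_J=0$ and $F^\natural\le\iota$. By (19) and (21), $c\le\|\eta\|_\delta\le C$.

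With $z=\delta\sum_b\eta_b\sigma_b/\|\eta\|_\delta^2$, Lagrange's identity reads

$$\frac{\delta^2}2\sum_{b,d}\|\eta_b\sigma_d-\eta_d\sigma_b\|^2=\|\eta\|_\delta^2\,\|\sigma-\eta z\|_\delta^2 .$$

Thus $\|\sigma-\eta z\|_\delta=O(\sqrt\iota)$. Equation (20) at $b=J$ forces $z=O(\sqrt\iota)$. Consequently $\|\sigma\|_\delta$, $\|a\|_\delta$ and $\|\eta-\theta r\|_\delta$ are $O(\sqrt\iota)$, and $G=K+O(\iota)$ entrywise. Taking norms in (18) now gives

$$r_b^2=\theta^2\delta\sum_dK_{bd}^2\,r_d^2+O(\sqrt\iota),\qquad \|r\|_\delta\ge c.$$

Sum against the positive principal eigenfunction of the kernel $\theta^2K^2$, which is Lipschitz. This gives $|\lambda_t-1|\le C(\sqrt\iota+\delta)$, contradicting (12) for small $\iota$ and $\delta$. As in (ii), $F_n\ge\iota/2$ on the set considered, and homogeneity finishes the proof. ∎

## Appendix III: Proof of Theorems 1, 2 and 3

*Proof of Theorem 1:* Let $\Omega$ be the event in Lemma 2(i), and let $\mathcal Y$ denote $(M_0,y_1,\dots,y_n)$. Fix a column of $X$. Let $x\in\mathbb R^{Nn}$ be its path, with $\bar x=\mathbb E[x|M_0]$ and $\hat x=\mathbb E[x|\mathcal Y]$. Here $\Gamma$ denotes the covariance of $x$ given $M_0$, and $\|v\|_A^2=v^\top Av$. Put

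$$D=\operatorname{diag}(D_1,\dots,D_n),\qquad H=\Gamma^{-1}+D .$$

On $\Omega$ we have $H\succeq c\Gamma^{-1}$, and likewise for every shorter horizon. The vector $m=H^{-1}\Gamma^{-1}\bar x$ minimizes $\|v-\bar x\|_{\Gamma^{-1}}^2+v^\top Dv$. Eliminating $v_1,v_2,\dots$ in turn is the least-squares derivation of the Kalman filter, and it yields (4)–(5). Thus $m_n$ is the chosen column of $M_n$, and $P_n=(H^{-1})_{nn}$. Applying this at each horizon gives $0\prec P_i\preceq CI$.

*The conditional mean.* Up to a constant, the log-likelihood of $X_i$ is $\beta y_i^\top\Pi_iy_i/2$. Adding $D_iX_i$ to its gradient gives

$$\beta(I-\Pi_i)y_iy_i^\top X_i\big[(X_i^\top X_i)^{-1}-N^{-1}I\big]+N^{-1}\Pi_i(\theta I-\beta y_iy_i^\top)X_i. \tag{22}$$

Given $\{X_i\}$, these matrices are independent. They have mean zero, because $\beta(1+\theta)=\theta$. In every fixed moment, $\|(I-\Pi_i)y_i\|$ and $\|X_i^\top y_i\|$ are $O(\sqrt N)$, and the bracket is $O(N^{-3/2})$. Hence (22) has mean squared norm $O(1/N)$. If $\Xi$ collects its chosen column for all $i$, then

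$$\mathbb E\|\Xi\|_\Gamma^2\le\sum_i\mathbb E\|\Xi_i\|^2\le C. \tag{23}$$

Let $s$ be minus the gradient in $x$ of the logarithm of the joint posterior density. By construction,

$$H(x-m)=s+\Xi. \tag{24}$$

Integration by parts gives $\mathbb E[s|\mathcal Y]=0$ and $\mathbb E[sx^\top|\mathcal Y]=I$. This is legitimate for large $N$: the likelihood is bounded, it is smooth outside a set of codimension at least two, and its gradient is square integrable under the prior.

Conditioning (24) on $\mathcal Y$ gives $\hat x-m=H^{-1}\mathbb E[\Xi|\mathcal Y]$. Hence

$$\mathbb E\big[1_\Omega\|\hat x-m\|_{\Gamma^{-1}}^2\big]\le C. \tag{25}$$

Since $\|v_i\|\le\|v\|_{\Gamma^{-1}}$, part (a) follows.

*The error of an arbitrary tracker.* Let $w$ be a unit vector determined by $\mathcal Y$. Place it in the last block of a vector of $\mathbb R^{Nn}$, and let $v$ be the image of that vector under $H^{-1}$. On $\Omega$, $\|v\|_{\Gamma^{-1}}\le C$. By (24), $Z=w^\top(x_n-m_n)$ equals $v^\top(s+\Xi)$, so

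$$\mathbb E[Z^2|\mathcal Y]=w^\top P_nw+\mathbb E[Z\,v^\top\Xi\,|\mathcal Y].$$

The Cauchy–Schwarz inequality and (23) give $\mathbb E[1_\Omega Z^2]\le C$.

Apply this to each column of $W_n$, after conditioning on any private randomness. Write $\hat X_n=\mathbb E[X_n|\mathcal Y]$. The complement of $\Omega$ is negligible because $\mathbb E\|X_n\|_F^4=O(N^2)$. Using (25), we obtain, uniformly over trackers,

$$e_p(n)=2L-\frac2N\,\mathbb E\|W_n^\top\hat X_n\|_F^2+o(1). \tag{26}$$

The right side is at least $2L-2\mathbb E\|\hat X_n\|_F^2/N-o(1)$. By (8), $\operatorname{orthnorm}\{M_n\}$ attains this bound.

*The value of the bound.* The path $m/\sqrt N$ minimizes $F_n(\cdot,e)$, where $e$ selects the chosen column. By Lemma 2(i) and (14), the minimizer has $\|V\|_F\le R$ w.h.p. for some constant $R$. The first-order condition shows that the minimum equals $\bar x^\top Dm/N$. By (14) and (25), this is $\mathbb E[\bar x^\top Dx|\mathcal Y]/N+o(1)$ in probability.

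Given $M_0$ and $\{X_i\}$, the terms $\bar x_i^\top D_ix_i$ are independent and centered. Their second moments are $O(1)$. The minimum therefore tends to zero in probability.

Lemma 2(ii) now gives $U_n^\top M_n/\sqrt N\to q(t,q_0)I$ in probability. By (8) and uniform integrability,

$$\frac1N\mathbb E\|\hat X_n\|_F^2=\frac1N\mathbb E\operatorname{tr}(X_n^\top\hat X_n)\to L\,q(t,q_0).$$

This proves (b). ∎

*Proof of Theorem 2:* Introduce, for the analysis only, an initial estimate with $q_0=\epsilon\le1/2$. The law of the $X_i$ and $y_i$ does not change. The lower bound follows from Theorem 1 as $\epsilon\downarrow0$. If $q(t,0)=0$, nothing remains to be proved, so assume $q(t,0)>0$.

On $\Omega$, the Schur complement formula gives

$$w^\top P_n^{-1}w=\min\{v^\top Hv:\ v_n=w\}. \tag{27}$$

The matrix $H$ increases with $q_0$. By Lemma 2(iii), w.h.p. $w^\top P_n^{-1}w\ge c\|w\|^2$ whenever $U_n^\top w=0$, with $c$ independent of $\epsilon$. At most $L$ eigenvalues of the positive definite matrix $P_n^{-1}$ are therefore below $c$, and

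$$c\,\|(I-W_nW_n^\top)m_n\|^2\le m_n^\top P_n^{-1}m_n\le m^\top Hm=m^\top\Gamma^{-1}\bar x=\frac{m_1^\top\bar x_1}{1-\epsilon\rho^2}.$$

The last equality holds because $(\rho^i)_i$ is proportional to the first column of the time covariance.

We have $\mathbb E\|\bar x_1\|^2\le\epsilon N$ and $\mathbb E\|\hat x_1\|^2\le N$. By (25), the expectation of the last expression on $\Omega$ is at most $2\sqrt\epsilon N+o(N)$. Thus (26) gives

$$\limsup_N e_p(n)\le2L(1-q(t,\epsilon))+C\sqrt\epsilon,$$

with $C$ independent of $\epsilon$. ∎

*Proof of Theorem 3:* For (a), reveal $X_{n-\lfloor tN\rfloor}$ to the tracker. Given this matrix, the earlier data are independent of everything later. Theorem 1 with $q_0=1$ gives $e_p(n)\ge2L(1-q(t,1))-o(1)$, uniformly in $n$. Now apply Lemma 1.

For (b), use Lemma 1 and Theorem 2 to choose $t_0$ and $\epsilon$ with limiting error below $2L(1-q_\star)+\Delta/2$. Start a new copy of (4) every $\lfloor\delta N\rfloor$ samples. Read each copy once, at age $\lfloor t_0N\rfloor$, and hold its output until the next reading.

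By stationarity, all readings have the same error. Holding adds $O(\delta)+o(1)$, because (2) gives $\mathbb E\|W_n^\top X_{n+j}\|_F^2\ge\rho^{2j}\mathbb E\|W_n^\top X_n\|_F^2$. Only $O(t_0/\delta)$ copies run at once, so Remark 3 gives the stated cost. Take $\delta$ small and $t\ge t_0$. ∎

## Appendix IV: Proof of Theorem 4

Here $s$ is the age of a sample, and $\langle k(s),k(u)\rangle=K(s,u)$. Put

$$T=\pm\hat R_n,\qquad \mathcal K_g=\theta\int h_g\,kk^\top,\qquad z(g)=\frac{1+\int h_g}{g}.$$

Then $\|\mathcal K_g\|=\Lambda(g)$ and $z'(g)=(\int h_g^2-1)/g^2$. We write $o_\delta$ for a term that vanishes in probability when first $N\to\infty$ and then $\delta\to0$.

Discard ages above $1/\delta$. Divide the rest into blocks of lengths $\delta_b\le\delta$ that respect the jumps of $\alpha$. Freeze $\alpha$ and $U$ at the youngest age of each block, so that the first block carries $U_n$. Mark frozen quantities by $\flat$.

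Every run of $N$ samples has a data matrix with expected squared norm $O(N)$. Together with the estimates of Appendix II-A and the decay of $\alpha$, this gives $\|T-T^\flat\|=o_\delta$.

*Location of the eigenvalues.* We first show that

$$\lambda_L(T^\flat)\ge z(g_0)-o_\delta, \tag{28}$$

where $\lambda_L$ is the $L$th largest eigenvalue. Let $Y_\perp$ be the frozen data projected orthogonally to all the $U_b$. This matrix is standard Gaussian. Let $S$ be the diagonal matrix of signed weights, and put $T_\perp=Y_\perp SY_\perp^\top/N$.

We use two standard facts [19, Chs. 4 and 6]:

- Any fixed number of top eigenvalues of $T_\perp$ converge to $z^\flat(g_e)$, where $g_e$ solves $\sum_b\delta_bh_{g,b}^2=1$.
- For $0<g<g_e$, we have $N^{-1}\operatorname{tr}(z^\flat(g)-T_\perp)^{-1}\to g$.

If $\int h^2=1$, the first fact and interlacing give (28).

Otherwise, take $g$ slightly above $g_0$, so that $\Lambda(g)>1>\int h_g^2$, and put $z=z^\flat(g)$. Let $e^\flat=\sum_bc_bk_b$ be the top unit eigenvector of $\mathcal K_g^\flat$, and let $E$ be the polar factor of $\sum_bc_bU_b$. In block $b$, the vectors $E^\top y_i$ have covariance $(1+\theta\langle e^\flat,k_b\rangle^2)I+o(1)$. They are independent of one another and of $Y_\perp$.

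Compress $z-T^\flat$ to the range of $E$ together with the space of $T_\perp$. Its Schur complement on the range of $E$ is

$$zI-E^\top Y\Big[\frac SN+\frac{SY_\perp^\top(z-T_\perp)^{-1}Y_\perp S}{N^2}\Big]Y^\top E .$$

The bracket has norm $O(1/N)$. By the Sherman–Morrison formula and the two facts, its diagonal entries in block $b$ are $(h_{g,b}/g+o(1))/N$ in probability. The Schur complement therefore converges to $(1-\|\mathcal K_g^\flat\|)I/g$, which is negative definite for small $\delta$. So $L$ eigenvalues exceed $z$, and letting $g\downarrow g_0$ proves (28).

*The eigenvectors.* For a unit vector $v$, represent its projection on the span of the $U_b$ by an $L$-tuple $f$ of vectors in the span of the $k_b$. This can be done so that $U_b^\top v=f^\top k_b+o(1)$ and the projection has squared norm $\|f\|^2+o(1)$. Define $\nu_b,\xi_b$ as in Appendix II, with $\psi_b=v$ and block lengths $\delta_b$.

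Lemma 3 lets us bound $g_0v^\top T^\flat v$ from above through $\sum_b\delta_bx_b(\nu_b+\xi_b)_+^2$, where $x_b=\pm g_0\alpha_b$. We have the identity

$$x(\nu+\xi)^2=h\nu^2+\xi^2-(1-x)(\xi-h\nu)^2,\qquad h=\frac{x}{1-x}>-1 .$$

With the positive part on the left, it remains valid as an upper bound if $1-x$ is replaced by $\min(1,1-x)$. The comparison quantity is therefore at most

$$g_0z(g_0)-\Big[1-\|f\|^2-\sum_b\delta_b\xi_b^2\Big]-\langle f,(I-\mathcal K_{g_0})f\rangle-c\sum_b\delta_b(\xi_b-h_b\nu_b)^2+o_\delta .$$

The three subtracted terms are nonnegative up to $o(1)$, the first by Bessel's inequality. They can all be small only if

$$\langle f,(I-\mathcal K_{g_0})f\rangle\quad\text{and}\quad \|f\|^2+\int h^2\big(1+\theta\|f^\top k\|^2\big)-1 \tag{29}$$

are both small. Apply Lemma 3 to the set of $v$ on which one of the quantities in (29) has modulus at least a fixed positive number. By (28), this set w.h.p. contains none of the top $L$ eigenvectors of $T$ once $\delta$ is small. Both quantities are thus $o_\delta$ for each of these eigenvectors.

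If $\Lambda(g_0)<1$, then $f=o_\delta$ and the overlap with $U_n$ vanishes.

If $\Lambda(g_0)=1$, the Perron–Frobenius theorem shows that this eigenvalue is simple, with a unit eigenvector $e_0$ such that $a(s)=\langle e_0,k(s)\rangle>0$. Also $\theta\int ha^2=1$. Then $f=e_0u^\top+o_\delta$ for some $u\in\mathbb R^L$, and (29) gives

$$\|u\|^2\Big(1+\theta\int h^2a^2\Big)=1-\int h^2+o_\delta .$$

The parenthesis is positive, since $|h|<1$ when $\theta<0$. As $\|U_n^\top v\|^2=a(0)^2\|u\|^2+o_\delta$, this proves (9), and it gives $q_\alpha=0$ when $\int h^2=1$.

*The best window.* For a unit vector $e_0$, the function $a=\langle e_0,k\rangle$ on the whole line satisfies $\|a'\|_2^2+\gamma^2\|a\|_2^2\le2\gamma$. Sz.-Nagy's inequality [20],

$$\|a\|_4^4\le3^{-1/2}\|a\|_2^3\,\|a'\|_2,$$

then gives $\|a\|_4^4\le3/(4\gamma)$. By the Cauchy–Schwarz inequality,

$$\Lambda(g)^2\le\frac{3\theta^2}{4\gamma}\int h_g^2 .$$

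A positive $q_\alpha$ requires $\Lambda(g_0)=1>\int h^2$, and hence $\gamma<3\theta^2/4$.

Conversely, suppose $\gamma<3\theta^2/4$. On the whole line, the function

$$h(s)=\frac\gamma\theta\operatorname{sech}^2\gamma(s-s_0)$$

has principal eigenvalue one, with eigenfunction $\operatorname{sech}\gamma(s-s_0)$. It satisfies $\int h^2=4\gamma/(3\theta^2)<1$ and $\inf h>-1$.

Take $s_0$ large, restrict $h$ to $s\ge0$, and multiply it by the factor, close to one, that restores the eigenvalue to one. Both strict inequalities persist. The window $\alpha=|h|/(1+h)$ is then admissible, with $g_0=1$ and $q_\alpha>0$. ∎
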